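# Local Optima Determine When Learning with Local Search MCMC Layers Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search MCMC layers allow learning with combinatorial problems for which no exact solver is available. However, their convergence guarantee, due to Vivier-Ardisson, Blondel and Parmentier, requires a specific proposal and about $\exp(8R\|\theta\|/t)$ Markov steps per gradient update, where $R$ is the radius of the feasible set and $t$ is the temperature. In this paper, we determine the exponent that is actually needed. It is a critical depth $\kappa^\star\le 2R$, which measures the barriers around local optima that are worse than the data mean. With step sizes $a/n$, an explicit schedule of exponent $\kappa$ converges almost surely for every preconditioner and initialization if and only if $\kappa\ge\kappa^\star$. It then uses a single Markov step in all but finitely many updates. For binary encodings, a single step in *every* update suffices in the same sense exactly when, from each solution, the direction to the data mean is a nonnegative combination of the available moves. The results need no projection and cover general proposals and neighborhood mixtures. Up to a boundary case, they extend to all step sizes $an^{-b}$ with $0<b\le1$.

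## 1 Introduction

Combinatorial optimization layers map a predicted vector $\theta$ to a maximizer of $\langle\theta,y\rangle+\varphi(y)$ over a finite set $\mathcal Y$. When this problem is NP-hard, it is usually solved by local search. Vivier-Ardisson, Blondel and Parmentier (2025), henceforth VBP, use the moves of a local search as Metropolis–Hastings proposals. Averaging the resulting chain gives a stochastic gradient of a Fenchel–Young loss.

Their main convergence result (VBP, Proposition 5) asks for chains so long that the sampler mixes between consecutive updates. This removes much of the appeal of local search. The prescribed length also ignores the neighborhood system, so it cannot distinguish good moves from poor ones.

We show that much less than mixing is needed when the parameter is large. The sampler only has to reach solutions that score as well as the data mean. We make the following contributions:

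- We define a critical depth $\kappa^\star$ and relate it to the geometry of the moves and to approximation guarantees for local search (Proposition 1).
- We prove almost sure convergence under conditions that include those of VBP as a special case (Proposition 3).
- We prove a matching divergence result for every instance (Proposition 4). This gives an exact threshold (Corollary 1).
- We characterize when constant-length chains suffice (Corollary 2). Examples include an NP-hard problem whose mixing time grows exponentially in $\|\theta\|$ (Section 5).

**Table 1.** Almost sure convergence without projection. Step sizes are $\gamma_n=an^{-b}$, and $\rho\in(0,1)$ is arbitrary. Necessity refers to convergence for all preconditioners and initializations.

| | Steps per update | Exponent $b$ | Proposal | Condition |
|---|---|---|---|---|
| VBP | $\gtrsim e^{8R\Vert\theta_n\Vert/t}$ | $(1/2,1]$ | lazy, uniform | sufficient |
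| This paper | $\lceil\gamma_{n+1}^\rho e^{2R\Vert\theta_n\Vert/t}\rceil$ | $(0,1]$ | general | sufficient |
| This paper | $\lceil\gamma_{n+1}^\rho e^{\kappa\Vert\theta_n\Vert/t}\rceil$ | $1$ | general | if and only if $\kappa\ge\kappa^\star$ |
| This paper | any constant | $1$ | general | if and only if $\kappa^\star=0$ |

All proofs are in the appendix.

## 2 Background and related work

### 2.1 Problem setup

Let $\mathcal Y\subset\mathbb R^d$ be finite, with $\mathcal C=\operatorname{conv}(\mathcal Y)$ of full dimension and $R=\max_{y\in\mathcal Y}\|y\|$. Fix $t>0$ and $\varphi:\mathcal Y\to\mathbb R$, and set
$$\pi_\theta(y)\propto\exp\big([\langle\theta,y\rangle+\varphi(y)]/t\big),\qquad \hat y(\theta)=\mathbb E_{\pi_\theta}[Y].$$
We observe solutions with empirical mean $\mu\in\operatorname{int}\mathcal C$. The empirical Fenchel–Young risk has gradient $\hat y(\theta)-\mu$ and positive definite Hessian $\operatorname{cov}_{\pi_\theta}[Y]/t$. It has a unique minimizer $\theta^\star$ (VBP, Section 4).

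**Sampler.** Let $p_s(y,y')$ be the probability of choosing move type $s$ at $y$ and proposing $y'$. There are finitely many types, and $p_s$ does not depend on $\theta$. We assume that $p_s(y,y')>0$ if and only if $p_s(y',y)>0$. We write $y'\in\mathcal N(y)$ if $y'\ne y$ and some $p_s(y,y')$ is positive, and we assume that this neighborhood graph is connected. The transition kernel is
$$P_\theta(y,y')=\sum_s\min\Big\{p_s(y,y'),\;p_s(y',y)\frac{\pi_\theta(y')}{\pi_\theta(y)}\Big\}\qquad(y'\neq y),\tag{1}$$
with the remaining mass at $y$. It is irreducible and reversible with respect to $\pi_\theta$. This covers both samplers of VBP (their Algorithms 1 and 2). We call the proposal *lazy* if $\sum_sp_s(y,y)>0$ for all $y$.

**Learning algorithm.** Fix an initialization $(\theta_0,X_0)\in\mathbb R^d\times\mathcal Y$, and let $\mathcal F_n$ be the history after $n$ updates. Given an $\mathcal F_n$-measurable integer $K_{n+1}\ge1$, run $K_{n+1}$ steps of $P_{\theta_n}$ from $y^{(n+1,0)}=X_n$. Then set $X_{n+1}=y^{(n+1,K_{n+1})}$ and
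$$\theta_{n+1}=\theta_n+\gamma_{n+1}M\Big(\mu-\frac1{K_{n+1}}\sum_{j=1}^{K_{n+1}}y^{(n+1,j)}\Big),\qquad\gamma_n=an^{-b}.\tag{2}$$
Here $a>0$, $b\in(0,1]$, and the preconditioner $M$ is symmetric positive definite.

For $M=I$, this is the persistent algorithm of VBP, indexed as in their appendix on initialization. A general $M$ amounts to running that algorithm on the re-encoded set $M^{1/2}\mathcal Y$, with parameter $M^{-1/2}\theta$.

### 2.2 Convergence of persistent chains

VBP prove that $\theta_n\to\theta^\star$ almost surely when $M=I$, $b>1/2$, each neighbor is proposed with probability $1/(2\max_y|\mathcal N(y)|)$, and
$$K_{n+1}>\big\lfloor1+a'e^{8R\|\theta_n\|/t}\big\rfloor,\qquad K_n^{-1/2}-K_{n-1}^{-1/2}\le a''n^{-c},\tag{3}$$
for some $a',a''>0$ and $c>1-b/2$. Their proof combines a theorem of Younes (1998) with a spectral gap bound of Ingrassia (1994).

For Gibbs fields, Younes (1988) showed that one sampling step per update suffices if $\gamma_n=a/n$ with $a$ small enough; see also Younes (1999). Larger steps can be handled by adding truncations or projections (Andrieu, Moulines and Priouret, 2005; Andrieu and Vihola, 2014). Andrieu, Tadić and Vihola (2015) give sufficient drift conditions for unmodified recursions. They also describe a two-state chain that freezes while the parameter diverges.

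Recent work studies data-initialized chains (Glaser, Huang and Gretton, 2025), diffusion models of persistent chains (Valsecchi Oliva, Akyildiz and Duncan, 2025) and large neighborhood search layers (Vivier-Ardisson et al., 2026). We know of no earlier necessary and sufficient condition for the convergence of (2) in terms of the neighborhood system.

### 2.3 Simulated annealing and herding

Two earlier ideas underlie our criterion. Hajek (1988) showed that the cooling schedules for which simulated annealing succeeds are determined by the depth of the deepest non-global local optimum. Our critical depth is modeled on his, but ignores local optima that beat the data mean.

The comparison with the data mean comes from herding, a deterministic zero-temperature relative of (2) (Welling, 2009). Gelfand et al. (2010) observed that its weights stay bounded whenever each selected solution scores at least as well as the data mean; see also Chen and Welling (2016).

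Our proofs use electrical networks (Lyons and Peres, 2016), Poisson equations (Benveniste, Métivier and Priouret, 1990), and the route from recurrence to convergence followed by Andrieu, Tadić and Vihola (2015).

## 3 From local search guarantees to MCMC guarantees

### 3.1 The critical depth

For $y,z\in\mathcal Y$, define the barrier
$$D_\theta(y,z)=\min_{y=x_0,\dots,x_l=z}\ \max_i\ \langle\theta,y-x_i\rangle\ \ge0,$$
where the minimum is over paths in the neighborhood graph. For $\kappa\ge0$, let
$$W_\kappa(\theta,y)=\{z:D_\theta(y,z)\le\kappa\|\theta\|\},\qquad m_\kappa(\theta)=\min_{y}\max_{z\in W_\kappa(\theta,y)}\langle\theta,z\rangle .$$
Thus $m_\kappa(\theta)$ is the score that can be reached from every start by a local search that tolerates a loss of $\kappa\|\theta\|$.

**Definition 1.** The *$\kappa$-core* and the *critical depth* of $\mu$ are
$$\mathcal C_\kappa=\{\nu\in\mathbb R^d:\langle\theta,\nu\rangle\le m_\kappa(\theta)\text{ for all }\theta\},$$
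$$\kappa^\star(\mu)=\sup_{\|u\|=1}\ \max_{y\in\mathcal Y}\ \min_{z\in\mathcal Y:\,\langle u,z\rangle\ge\langle u,\mu\rangle}D_u(y,z).$$

These objects do not depend on $t$, on $\varphi$, or on the values of the nonzero proposal probabilities. We call $y$ a *local maximum* of $\theta$ if $\langle\theta,y'-y\rangle\le0$ for all $y'\in\mathcal N(y)$.

**Proposition 1 (Geometry of the core).**

(a) The sets $\mathcal C_\kappa$ are closed, convex and nondecreasing in $\kappa$, and $\mathcal C_\kappa=\mathcal C$ for $\kappa\ge2R$. Moreover, $\mu\in\mathcal C_\kappa$ if and only if $\kappa\ge\kappa^\star(\mu)$.

(b) If every point of $\mathcal Y$ is a vertex of $\mathcal C$, as for $\mathcal Y\subseteq\{0,1\}^d$, then
$$\mathcal C_0=\bigcap_{y\in\mathcal Y}\big(y+\operatorname{cone}\{y'-y:y'\in\mathcal N(y)\}\big).$$

(c) Let $\nu\in\mathcal C$ and $\alpha\in(0,1]$. Suppose every local maximum $y$ of every $\theta$ satisfies $\langle\theta,y-\nu\rangle\ge\alpha\max_z\langle\theta,z-\nu\rangle$. Then $\nu+\alpha(\mathcal C-\nu)\subseteq\mathcal C_0$.

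(d) If $\mu$ is not in the convex hull of $d$ or fewer points of $\mathcal Y$, then $\mu\in\operatorname{int}\mathcal C_\kappa$ for all $\kappa>\kappa^\star(\mu)$.

See Appendix A.1 for the proof.

### 3.2 The sampler inherits the guarantee

The next result shows that the chain attains the score $m_\kappa(\theta)$ on average, up to a constant, after about
$$B_\kappa(\theta)=(1+\|\theta\|)\,e^{\kappa\|\theta\|/t}$$
steps. This can be far shorter than its mixing time.

**Proposition 2 (Score guarantee without mixing).** For each $\kappa\ge0$, there are a constant $C$ and functions $h_\theta:\mathcal Y\to[0,\infty)$ with the following properties. For all $\theta$, $K$ and $x$, the chain $(y^{(j)})$ with kernel $P_\theta$ started at $x$ satisfies
$$\mathbb E\sum_{j=1}^K\big(m_\kappa(\theta)-\langle\theta,y^{(j)}\rangle\big)_+\le CK+h_\theta(x)-\mathbb E\,h_\theta(y^{(K)}).$$
Moreover, $h_\theta\le CB_\kappa(\theta)$, and $|h_{\theta'}-h_\theta|\le CB_\kappa(\theta)\|\theta'-\theta\|$ whenever $\|\theta'-\theta\|\le1$.

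The proof is in Appendix A.3. The terms in $h_\theta$ nearly telescope across updates, so the required steps can be spread over many gradient updates.

## 4 Convergence analysis

### 4.1 Sufficient chain lengths

**Definition 2.** A schedule $(K_n)$ is *$\kappa$-admissible* if $K_n=\lceil k_n\rceil$ for $\mathcal F_{n-1}$-measurable reals $k_n\ge1$ satisfying two conditions.

- **(S1)** There are constants $A,\sigma>0$ such that, for all $n\ge1$,
$$e^{\kappa\|\theta_n\|/t}\max\Big\{\frac{\gamma_{n+1}}{k_{n+1}},\ \frac1{k_{n+1}}-\frac1{k_n}\Big\}\le An^{-\sigma}.$$
- **(S2)** For each $r$, there is a deterministic $n(r)$ such that $K_{n+1}=k_{n+1}$ whenever $n\ge n(r)$ and $\|\theta_n\|\le r$.

Appendix A.4 verifies four examples:

1. Constant schedules are $0$-admissible.
2. Nondecreasing schedules with $K_{n+1}\ge a'e^{\kappa\|\theta_n\|/t}$ are $\kappa$-admissible.
3. Schedules satisfying (3) are $2R$-admissible.
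4. For any $\rho\in(0,1)$, the following schedule is $\kappa$-admissible:
$$K_{n+1}=\big\lceil\gamma_{n+1}^{\rho}\,e^{\kappa\|\theta_n\|/t}\big\rceil.\tag{4}$$

**Proposition 3 (Convergence).** Let the schedule be $\kappa$-admissible. Suppose that $\mu\in\operatorname{int}\mathcal C_\kappa$, or that $b=1$ and $\mu\in\mathcal C_\kappa$. Then, for every $M$ and every initialization, $\theta_n\to\theta^\star$ almost surely.

See Appendix A.5 for the proof. Since $\mathcal C_{2R}=\mathcal C$, the third example recovers Proposition 5 of VBP, without its restrictions on the proposal and on $b$.

### 4.2 Necessary chain lengths

**Proposition 4 (Divergence).** Let $\mu\notin\mathcal C_\kappa$, and suppose that $K_{n+1}\le A\exp(\kappa\max_{j\le n}\|\theta_j\|/t)$ for a constant $A$. Then there is a preconditioner $M$ such that:

(a) for each $\varepsilon>0$, some initialization gives $\mathbb P(\|\theta_n\|\to\infty)\ge1-\varepsilon$;

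(b) if the proposal is lazy, every initialization gives $\mathbb P(\|\theta_n\|\to\infty)>0$.

The proof, in Appendix A.6, finds a set of solutions that all score below the data mean and whose barrier grows as long as the chain stays inside.

### 4.3 The exact threshold

We say that a schedule *learns* $\mu$ if $\theta_n\to\theta^\star$ almost surely for every $M$ and every initialization. Combining the two propositions gives our main result.

**Corollary 1 (Critical exponent).** For $b=1$, schedule (4) learns $\mu$ **if and only if $\kappa\ge\kappa^\star(\mu)$**.

For $b<1$, this condition remains necessary. It is then sufficient that $\kappa\ge2R$, or that $\kappa>\kappa^\star(\mu)$ with $\mu$ as in Proposition 1(d).

Whenever (4) learns $\mu$, almost surely $K_n=1$ for all large $n$.

In particular, $n$ updates cost $n+O(1)$ Markov steps, where the $O(1)$ term is random and almost surely finite.

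**Corollary 2 (Constant chain length).** Suppose every point of $\mathcal Y$ is a vertex of $\mathcal C$, and let $K_n\equiv K\ge1$.

(a) For $b=1$, the schedule learns $\mu$ if and only if $\mu-y\in\operatorname{cone}\{y'-y:y'\in\mathcal N(y)\}$ for all $y\in\mathcal Y$.

(b) For any $b\in(0,1]$, it learns every $\mu\in\operatorname{int}\mathcal C$ if and only if every local maximum of every linear objective is global.

Both corollaries are proved in Appendix A.7. Neighborhoods with the property in (b) are called *exact* (Papadimitriou and Steiglitz, 1982).

## 5 Examples

### 5.1 Binary vectors and subsets

Single bit flips form an exact neighborhood on $\{0,1\}^d$. Single swaps form one on subsets of a fixed size, viewed in their affine hull. These are the two controlled settings of VBP. By Corollary 2, one Markov step per update suffices in both, for every data mean in the interior.

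### 5.2 Maximum weight independent set

Let $\mathcal Y$ consist of the independent sets of a graph with maximum degree $\Delta\ge1$. Linear optimization over such sets is NP-hard already for $\Delta=3$. We allow deleting a vertex, inserting a vertex while evicting its neighbors, and the reverses of these moves. For each independent set $y$,
$$\mu-y=\sum_{j\notin y}\mu_j\Big(e_j-\sum_{i\in y,\,i\sim j}e_i\Big)+\sum_{i\in y}\Big(1-\mu_i-\sum_{j\sim i}\mu_j\Big)(-e_i).$$
The vectors on the right are insertion and deletion moves. By Propositions 1(b) and 3, $K_n\equiv1$ learns every $\mu$ such that $\mu_i>0$ and $\mu_i+\sum_{j\sim i}\mu_j<1$ for all $i$. This holds for all $a>0$ and $b\in(0,1]$, and the region contains the interior of $\mathcal C/\Delta$.

Fast mixing does not explain this. On the 4-cycle with $\theta=s\,(2,3,2,3)$, the set $\{1,3\}$ has only singletons as neighbors. The chain leaves it with probability $O(e^{-s/t})$ per step, while its stationary mass tends to zero as $s\to\infty$. The mixing time is therefore at least of order $e^{s/t}$.

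### 5.3 The best universal constant

For nondecreasing schedules, Proposition 3 replaces $8R$ by $2R$ in (3). No smaller multiple of $R$ works for all instances, even with $M=I$ and the proposal of VBP.

Take $\mathcal Y=\{-1,1-2\varepsilon,1\}$ with $\varepsilon$ small, join $-1$ to each of the other two points, and let $\mu=1-\varepsilon$. Then $R=1$. For $\kappa<2-2\varepsilon$, we have $W_\kappa(1,1-2\varepsilon)=\{1-2\varepsilon\}$, so $\mu\notin\mathcal C_\kappa$.

The nondecreasing schedule $K_{n+1}=\lfloor2+\exp(\kappa\max_{j\le n}|\theta_j|/t)\rfloor$ satisfies (3) with $\kappa$ in place of $8R$. In dimension one, $M$ can be absorbed into $a$. By Proposition 4(b), for a suitable $a$, the iterates diverge with positive probability from every initialization.

## 6 Conclusion, limitations and future work

We identified the exponential rate at which chain lengths must grow for a local search MCMC layer to learn reliably. It is set by the local optima that score below the data mean. In particular, an approximation guarantee for local search yields a convergence guarantee with one Markov step per update, on an explicit region of data means.

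**Limitations.** Necessity concerns convergence for all preconditioners. A particular $M$, including $M=I$, may succeed below the threshold. For $b<1$, we do not decide the case where $\mu$ lies on the boundary of $\mathcal C_\kappa$. The results are asymptotic, and their constants depend on $|\mathcal Y|$. Like Proposition 5 of VBP, they concern the unconditional setting and proposals that do not depend on $\theta$.

**Future work.** Natural next steps are a criterion for a fixed preconditioner, and bounds on $\kappa^\star$ for routing and knapsack neighborhoods.

## Notation

| Notation | Description |
|---|---|
| $C$ | A constant that may change between lines. It may depend on the instance and the fixed settings of the algorithm, but not on $\theta$ or $n$. |
| $\partial W$ | Solutions outside $W\subseteq\mathcal Y$ that have a neighbor in $W$. |
| $\mathbf 1_y$, $\mathbf 1_W$ | Indicator functions on $\mathcal Y$. |
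| $P_\theta f$ | The function $x\mapsto\sum_{x'}P_\theta(x,x')f(x')$. |
| $r_n$, $\Gamma_n$ | $\Vert\theta_n\Vert$ and $\gamma_1+\dots+\gamma_n$. |

## A Proofs

### A.1 Proof of Proposition 1

The set $W=W_\kappa(\theta,y)$ is the connected component of $y$ in $\{x:\langle\theta,y-x\rangle\le\kappa\|\theta\|\}$. Hence $\langle\theta,y-z\rangle>\kappa\|\theta\|$ for $z\in\partial W$, and any maximizer of $\langle\theta,\cdot\rangle$ on $W$ is a local maximum. In particular, $m_\kappa(\theta)$ is the score of a local maximum.

**(a)** The set $\mathcal C_\kappa$ is an intersection of closed half-spaces, and $m_\kappa$ is nondecreasing in $\kappa$. For $\kappa\ge2R$, we have $W_\kappa(\theta,y)=\mathcal Y$, so $m_\kappa$ is the support function of $\mathcal C$. By homogeneity, $\mu\in\mathcal C_\kappa$ means that, for every unit $u$ and every $y$, some $z$ satisfies $D_u(y,z)\le\kappa$ and $\langle u,z\rangle\ge\langle u,\mu\rangle$. This is the condition $\kappa^\star(\mu)\le\kappa$.

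**(b)** If $\nu$ lies in the intersection, then $\langle\theta,\nu-y\rangle\le0$ at every local maximum $y$ of $\theta$. Thus $\nu\in\mathcal C_0$.

Conversely, suppose that $\nu-y$ is outside the cone at $y$. Farkas' lemma gives $\theta$ with $\langle\theta,y'-y\rangle\le0<\langle\theta,\nu-y\rangle$ for all $y'\in\mathcal N(y)$. Add to $\theta$ a small multiple of a vector exposing the vertex $y$, so that all these inequalities are strict. Then $W_0(\theta,y)=\{y\}$ and $m_0(\theta)<\langle\theta,\nu\rangle$.

**(c)** Since $m_0(\theta)$ is the score of a local maximum, $m_0(\theta)\ge\langle\theta,\nu+\alpha(z-\nu)\rangle$ for all $z\in\mathcal C$.

**(d)** Suppose that $\kappa>\kappa^\star=\kappa^\star(\mu)$ and that points $\mu_j\notin\mathcal C_\kappa$ converge to $\mu$. Choose unit vectors $u_j$ and solutions $y_j$ with $\langle u_j,\mu_j-x\rangle>0$ on $W_\kappa(u_j,y_j)$. Along a subsequence, $y_j=y$, $W_\kappa(u_j,y_j)=W$ and $u_j\to u$. Then $\langle u,\mu-x\rangle\ge0$ on $W$, and $\langle u,y-z\rangle\ge\kappa$ on $\partial W$.

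If $\mu\in\operatorname{conv}W$, then $\mu$ is a convex combination of points of $W$ in the hyperplane $\langle u,\cdot-\mu\rangle=0$. By Carathéodory's theorem, $d$ points suffice, which is excluded. So some $v$ satisfies $\langle v,\mu-x\rangle>0$ on $W$.

For small $\varepsilon>0$, the vector $u'=u+\varepsilon v$ satisfies $\langle u',\mu-x\rangle>0$ on $W$ and $\langle u',y-z\rangle>\kappa^\star\|u'\|$ on $\partial W$. Thus $W_{\kappa^\star}(u',y)\subseteq W$ and $\mu\notin\mathcal C_{\kappa^\star}$, contradicting (a). ∎

### A.2 Green function estimates

For $y\ne z$, let $g^{yz}_\theta(x)$ be the expected number of visits to $y$ before hitting $z$, for the chain $P_\theta$ started at $x$. Time zero is included, so $g_\theta^{yz}(z)=0$ and $g_\theta^{yz}(y)\ge1$.

**Lemma 1.** The function $g_\theta=g_\theta^{yz}$ satisfies:

(a) $g_\theta-P_\theta g_\theta=\mathbf 1_y-\dfrac{\pi_\theta(y)}{\pi_\theta(z)}\mathbf 1_z$;

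(b) $|g_\theta(x)-g_\theta(x')|\le C\exp\big(\max\{\langle\theta,y-x\rangle,\langle\theta,y-x'\rangle\}/t\big)$ for neighbors $x,x'$;

(c) $\|g_\theta\|_\infty\le Ce^{D_\theta(y,z)/t}$;

(d) $\|g_{\theta'}-g_\theta\|_\infty\le C\|g_\theta\|_\infty\|\theta'-\theta\|$ if $\|\theta'-\theta\|\le1$.

*Proof.* **(a)** Away from $z$, this is the Markov property. The value at $z$ follows because $g_\theta-P_\theta g_\theta$ has mean zero under $\pi_\theta$.

**(b)** Define symmetric conductances on the edges and their Laplacian by
$$c(x,x')=\frac{\pi_\theta(x)P_\theta(x,x')}{\pi_\theta(y)},\qquad Lf(x)=\sum_{x'\in\mathcal N(x)}c(x,x')\big(f(x)-f(x')\big).$$
By (a), $Lg_\theta=\mathbf 1_y-\mathbf 1_z$. For any solution $w$ and any edge $\{x,x'\}$, we claim that
$$Lf=\mathbf 1_w-\mathbf 1_z\quad\Longrightarrow\quad c(x,x')\,|f(x)-f(x')|\le1.\tag{5}$$
Indeed, suppose $f(x)>f(x')$ and sum $Lf$ over $S=\{f\ge f(x)\}$. The sum is at most $1$. Edges inside $S$ cancel, and every edge leaving $S$, including $\{x,x'\}$, contributes a positive term. This proves (5).

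By (1), $c(x,x')\ge C^{-1}\min\{\pi_\theta(x),\pi_\theta(x')\}/\pi_\theta(y)$. Together with (5), this gives (b).

**(c)** By the strong Markov property, $g_\theta$ is largest at $y$. Sum (b) along a simple path attaining $D_\theta(y,z)$.

**(d)** Let $c'$ and $L'$ correspond to $\theta'$. By (1), $\log c(x,x')$ is Lipschitz in $\theta$. So $|c/c'-1|\le C\|\theta'-\theta\|$ on every edge.

Fix $w\ne z$. Since the graph is connected, there is $f$ with $L'f=\mathbf 1_w-\mathbf 1_z$. Symmetry of $L'$ and the identity $L'g_{\theta'}=Lg_\theta$ give
$$g_{\theta'}(w)-g_\theta(w)=\langle f,(L-L')g_\theta\rangle=\sum_{\{x,x'\}}(c-c')(x,x')\,\big(f(x)-f(x')\big)\big(g_\theta(x)-g_\theta(x')\big).$$
By (5) applied to $L'$, each term is at most $C\|\theta'-\theta\|\,\|g_\theta\|_\infty$ in absolute value. ∎

### A.3 Proof of Proposition 2

Let $\chi(s)=\min\{1,(1+s)_+\}$, and define
$$\omega_{yz}(\theta)=\langle\theta,z-y\rangle_+\ \chi\big(\kappa\|\theta\|-D_\theta(y,z)\big),\qquad\psi_\theta=\sum_{y\ne z}\omega_{yz}(\theta)\,g_\theta^{yz},\qquad h_\theta=P_\theta\psi_\theta .$$

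**The score inequality.** By Lemma 1(a),
$$(\psi_\theta-P_\theta\psi_\theta)(x)=\sum_{z\ne x}\omega_{xz}(\theta)-\sum_{y\ne x}\omega_{yx}(\theta)\frac{\pi_\theta(y)}{\pi_\theta(x)}.$$
For $z\in W_\kappa(\theta,x)\setminus\{x\}$, we have $\omega_{xz}=\langle\theta,z-x\rangle_+$. So the first sum is at least $(m_\kappa(\theta)-\langle\theta,x\rangle)_+$. Each term of the second sum is at most $Cse^{-s/t}\le Ct$, where $s=\langle\theta,x-y\rangle_+$. Therefore
$$\big(m_\kappa(\theta)-\langle\theta,\cdot\rangle\big)_+\le C+\psi_\theta-P_\theta\psi_\theta .$$
Evaluate at $y^{(j)}$ and take expectations. The right side becomes $C+\mathbb Eh_\theta(y^{(j-1)})-\mathbb Eh_\theta(y^{(j)})$. Summing over $j$ gives the inequality.

**The bounds on $h_\theta$.** The map $\theta\mapsto D_\theta(y,z)$ is $2R$-Lipschitz. On the unit ball around $\theta$, both $\omega_{yz}$ and its Lipschitz constant are therefore at most $C(1+\|\theta\|)$.

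If $\omega_{yz}$ is nonzero somewhere on this ball, then $D_\theta(y,z)\le\kappa\|\theta\|+C$. Lemma 1(c) then gives $\|g_\theta^{yz}\|_\infty\le Ce^{\kappa\|\theta\|/t}$. With Lemma 1(d), this proves both bounds for $\psi_\theta$. They pass to $h_\theta$ because $P_\theta$ is stochastic and its entries are Lipschitz in $\theta$. ∎

### A.4 Admissibility of the four schedules

In the first three examples take $k_n=K_n$, so that (S2) holds. Condition (S1) is immediate in the first two.

Under (3), $K_{n+1}\ge a'e^{8Rr_n/t}$, which bounds the first term of (S1). For the second term,
$$\Big(\frac1{K_{n+1}}-\frac1{K_n}\Big)_+\le2K_{n+1}^{-1/2}\,a''(n+1)^{-c}\le Ce^{-4Rr_n/t}n^{-c}.$$

For (4), take $k_{n+1}=\max\{1,\gamma_{n+1}^\rho e^{\kappa r_n/t}\}$. On $\{r_n\le r\}$, this equals $1$ for large $n$, giving (S2). Next, $e^{\kappa r_n/t}/k_{n+1}\le\gamma_{n+1}^{-\rho}$. Also, since $b\le1$,
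$$|\log k_{n+1}-\log k_n|\le C/n+C\gamma_n\le C\gamma_{n+1}.$$
Writing $1/k_{n+1}-1/k_n=(1-k_{n+1}/k_n)/k_{n+1}$ shows that the left side of (S1) is at most $C\gamma_{n+1}^{1-\rho}$. ∎

### A.5 Proof of Proposition 3

We have $\|\theta_{n+1}-\theta_n\|\le C\gamma_{n+1}$. Hence each $\theta_n$ is bounded, and all expectations below are finite. We only consider $n$ large enough that $C\gamma_{n+1}\le1$.

For a family of nonnegative functions $h_\theta$, set
$$T_n=\frac{\gamma_{n+1}}{k_{n+1}}h_{\theta_n}(X_n),\qquad\mathcal R_n=T_{n+1}-\frac{\gamma_{n+1}}{k_{n+1}}h_{\theta_n}(X_{n+1}).$$
Since $\gamma_n$ decreases,
$$\mathcal R_n\le\gamma_{n+1}\Big[\|h_{\theta_{n+1}}\|_\infty\Big(\frac1{k_{n+2}}-\frac1{k_{n+1}}\Big)_++\frac{\|h_{\theta_{n+1}}-h_{\theta_n}\|_\infty}{k_{n+1}}\Big].\tag{6}$$

**Step 1: a drift inequality.** Fix $\kappa'\ge\kappa$, and take $h_\theta$ from Proposition 2 with $\kappa'$ in place of $\kappa$. Let
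$$V(\theta)=\tfrac12\langle\theta,M^{-1}\theta\rangle,\qquad U_n=V(\theta_n)+T_n\ge0 .$$
Expanding the square and using $k_{n+1}\le K_{n+1}$ gives
$$V(\theta_{n+1})-V(\theta_n)\le\gamma_{n+1}\Big[\langle\theta_n,\mu\rangle-m_{\kappa'}(\theta_n)+C+\frac1{k_{n+1}}\sum_{j=1}^{K_{n+1}}\big(m_{\kappa'}(\theta_n)-\langle\theta_n,y^{(n+1,j)}\rangle\big)_+\Big].$$
Apply Proposition 2 conditionally on $\mathcal F_n$, and use $K_{n+1}\le2k_{n+1}$:
$$\mathbb E[U_{n+1}-U_n\mid\mathcal F_n]\le\gamma_{n+1}\big[\langle\theta_n,\mu\rangle-m_{\kappa'}(\theta_n)+C\big]+\mathbb E[\mathcal R_n\mid\mathcal F_n].$$
Now bound $\mathcal R_n$ using (6), the bounds on $h_\theta$, and (S1) at indices $n$ and $n+1$. This yields
$$\mathbb E[U_{n+1}-U_n\mid\mathcal F_n]\le\gamma_{n+1}\Big[\langle\theta_n,\mu\rangle-m_{\kappa'}(\theta_n)+C+C(1+r_n)\,e^{(\kappa'-\kappa)r_n/t}\,n^{-\sigma}\Big].\tag{7}$$

Steps 2 and 3 show that, for some deterministic $\bar r$,
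$$r_n\le\bar r\ \text{ infinitely often, almost surely.}\tag{8}$$

**Step 2: recurrence when $\mu\in\operatorname{int}\mathcal C_\kappa$.** A closed ball of radius $\delta>0$ around $\mu$ lies in $\mathcal C_\kappa$, so $\langle\theta,\mu\rangle-m_\kappa(\theta)\le-\delta\|\theta\|$. Take $\kappa'=\kappa$. There are $\bar r$ and $n_0$ such that the right side of (7) is at most $-\gamma_{n+1}$ whenever $n\ge n_0$ and $r_n>\bar r$.

For $m\ge n_0$, let $\tau=\inf\{n\ge m:r_n\le\bar r\}$. Optional stopping gives $\mathbb E\sum_{m\le n<\tau}\gamma_{n+1}\le\mathbb EU_m<\infty$. Since $\sum_n\gamma_n=\infty$, the time $\tau$ is almost surely finite. This proves (8).

**Step 3: recurrence when $b=1$ and $\mu\in\mathcal C_\kappa$.** Here $r_n\le C\log n$ deterministically. Inequality (7) with $\kappa'=\kappa$ thus gives $\mathbb E[U_{n+1}-U_n\mid\mathcal F_n]\le C/n$. Consequently,
$$\frac{U_n}{(\log n)^{3/2}}+\sum_{j\ge n}\frac C{j(\log j)^{3/2}}$$
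is a nonnegative supermartingale, and so is almost surely bounded. It follows that $r_n=O((\log n)^{3/4})$ almost surely.

Now use (7) with $\kappa'=\max\{\kappa,2R\}$. Since $\mu\in\operatorname{int}\mathcal C=\operatorname{int}\mathcal C_{\kappa'}$, we have $\langle\theta,\mu\rangle-m_{\kappa'}(\theta)\le-\delta\|\theta\|$ for some $\delta>0$. Choose $\beta>0$ with $(\kappa'-\kappa)\beta/t\le\sigma/2$. For suitable $\bar r$ and $n_0$, the right side of (7) is at most $-\gamma_{n+1}$ whenever $n\ge n_0$ and $\bar r<r_n\le\beta\log n$.

By the stopping argument of Step 2, $r_n$ lies outside $(\bar r,\beta\log n]$ infinitely often. Since $r_n\le\beta\log n$ eventually, (8) follows.

**Step 4: from recurrence to convergence.** Let $v_n=V(\theta_n-\theta^\star)$, and set
$$\ell=\max_{\|\theta\|\le\bar r}V(\theta-\theta^\star),\qquad O=\{\theta:V(\theta-\theta^\star)\le\ell+1\}.$$
The risk is strongly convex on the compact convex set $O$. So there is $\lambda>0$ with $\langle\theta-\theta^\star,\mu-\hat y(\theta)\rangle\le-\lambda V(\theta-\theta^\star)$ on $O$.

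*Decomposition of the noise.* The function $e_\theta(x)=\langle\theta-\theta^\star,\hat y(\theta)-x\rangle$ has mean zero under $\pi_\theta$. Fix $z\in\mathcal Y$, and now define
$$f_\theta=C_1+\sum_{y\ne z}e_\theta(y)\,g_\theta^{yz},\qquad h_\theta=P_\theta f_\theta .$$
By Lemma 1(a), $f_\theta-h_\theta=e_\theta$. By Lemma 1(c,d), both functions are bounded and Lipschitz for $\theta$ within distance $1$ of $O$. We choose $C_1$ so that they are nonnegative there. Set
$$\zeta_{n+1}=\frac{\mathbf 1\{\theta_n\in O\}}{K_{n+1}}\sum_{j=1}^{K_{n+1}}\big[f_{\theta_n}(y^{(n+1,j)})-h_{\theta_n}(y^{(n+1,j-1)})\big].$$
Then $\mathbb E[\zeta_{n+1}\mid\mathcal F_n]=0$, and $|\zeta_{n+1}|\le B$ for a constant $B$. If $\theta_n\in O$, expanding the square gives
$$v_{n+1}-v_n\le\gamma_{n+1}\Big[-\lambda v_n+\zeta_{n+1}+C\gamma_{n+1}+\frac{h_{\theta_n}(X_n)-h_{\theta_n}(X_{n+1})}{K_{n+1}}\Big].$$
For large $n$, (S2) gives $K_{n+1}=k_{n+1}$, so the last term contributes $T_n-T_{n+1}+\mathcal R_n$. By (6) and (S1), $\mathcal R_n\le C\gamma_{n+1}n^{-\sigma}$. Hence, if $m$ is large and $\theta_m,\dots,\theta_{n-1}\in O$,
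$$v_n\le v_m+C\gamma_{m+1}+\sum_{j=m}^{n-1}\gamma_{j+1}\big[-\lambda v_j+\zeta_{j+1}+C\gamma_{j+1}+Cj^{-\sigma}\big].\tag{9}$$

*The martingale term.* Fix $\alpha>0$ and let $s=2\alpha/(B^2\gamma_{m+1})$. By Hoeffding's lemma, $\exp\big(s\sum_{j=m+1}^n\gamma_j(\zeta_j-\alpha)\big)$ is a supermartingale in $n$. The maximal inequality gives
$$\mathbb P\Big(\sup_{n>m}\sum_{j=m+1}^n\gamma_j(\zeta_j-\alpha)>\alpha\Big)\le\exp\Big(-\frac{2\alpha^2}{B^2\gamma_{m+1}}\Big).$$
This is summable in $m$ because $b>0$. By Borel–Cantelli, the supremum is almost surely at most $\alpha$ for all large $m$.

*Conclusion.* Fix $\eta\in(0,1/3)$ and take $\alpha=\min\{\eta/2,\lambda\eta/4\}$. By (9), almost surely, for all large $m$ and all $n>m$,
$$v_m,\dots,v_{n-1}\in[\eta,\ell+1]\quad\Longrightarrow\quad v_n\le v_m+\eta-\tfrac12\lambda\eta\,(\Gamma_n-\Gamma_m).\tag{10}$$
By (8), there are arbitrarily large $m$ with $v_m\le\ell$. From such a time, (10) and induction show that $v_n\le\ell+\eta$ until $v_n$ falls below $\eta$. This must happen, since $\Gamma_n\to\infty$.

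At late times, one update from $O$ changes $v_n$ by at most $\eta$. So every later excursion above $\eta$ starts below $2\eta$, and by (10) it stays below $3\eta$. Thus $\limsup_nv_n\le3\eta$ almost surely. Letting $\eta\to0$ along a sequence completes the proof. ∎

### A.6 Proof of Proposition 4

**Step 1: the trap.** Since $\mu\notin\mathcal C_\kappa$, there are a unit vector $u$ and a solution $y$ such that every point of $W=W_\kappa(u,y)$ scores strictly below $\mu$. The set $W$ is connected. As $\mu\in\mathcal C$, we have $W\ne\mathcal Y$, so $\partial W\ne\emptyset$. For some $\kappa'>\kappa$ and $\delta>0$,
$$\langle u,\mu-x\rangle>\delta,\qquad\langle u,x-z\rangle>0,\qquad\langle u,y-z\rangle>\kappa'\qquad(x\in W,\ z\in\partial W).\tag{11}$$

Keep $W$ and $y$ fixed. The additive group $G$ generated by $\mathcal Y$ is countable. We may therefore perturb the unit vector $u$, preserving (11), so that $\langle u,v\rangle\ne0$ for all $v\in G\setminus\{0\}$. Define
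$$\Lambda=\{\theta:\langle u,\theta\rangle\ge(1-\eta)\|\theta\|\},\qquad\Omega=\{\theta\in\Lambda:\langle u,\theta\rangle\ge s_0\}.$$
The set $\Lambda$ is a convex cone, and $\Omega+\Lambda\subseteq\Omega$. We will decrease $\eta>0$ and increase $s_0$ finitely many times. For small $\eta$, any two vectors of $\Lambda$ have a nonnegative inner product, and (11) gives
$$\pi_\theta(\partial W)/\pi_\theta(y)\le Ce^{-\kappa'\|\theta\|/t}\qquad(\theta\in\Lambda).\tag{12}$$

**Step 2: a potential that decreases along the cone.** Let $F_\theta=\sum_{z\in\partial W}g_\theta^{zy}$. Then $F_\theta\ge0$, $F_\theta(y)=0$, and $F_\theta\ge1$ on $\partial W$. By Lemma 1(a),
$$P_\theta F_\theta-F_\theta=\frac{\pi_\theta(\partial W)}{\pi_\theta(y)}\mathbf 1_y-\mathbf 1_{\partial W}.\tag{13}$$
We claim that $\eta$ and $s_0$ can be chosen so that
$$F_{\theta+w}(x)\le F_\theta(x)\qquad(x\in W,\ \theta\in\Omega,\ w\in\Lambda).\tag{14}$$
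This is trivial for $x=y$, so fix $x\in W\setminus\{y\}$. Apply Lemma 1(b) to each $g^{zy}_{su}$ along a path from $x$ to $y$ inside $W$. The second inequality of (11) shows that $F_{su}(x)\to0$ as $s\to\infty$.

For small $\eta$ and large $s_0$, each minimum in (1) is attained by the same argument throughout a neighborhood of $\Omega$. There, the entries of $P_\theta$ are finite linear combinations of the functions $e^{\langle\theta,v\rangle/t}$, $v\in G$, with constant coefficients. By irreducibility, the submatrix of $I-P_\theta$ indexed by $\mathcal Y\setminus\{y\}$ is invertible. By (13) and Cramer's rule, $F_\theta(x)$ is a ratio of two such combinations.

If the numerator vanishes identically, (14) holds at $x$. Otherwise, collect terms with equal exponents. By the choice of $u$, the numerator and the denominator each have a unique term maximizing $\langle u,v\rangle$. For small $\eta$, this term exceeds the others on $\Lambda$ by a factor exponential in $\|\theta\|$. Hence there are $\alpha_x>0$ and $v_x\in G$ such that
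$$F_\theta(x)=\alpha_xe^{\langle\theta,v_x\rangle/t}(1+o(1)),\qquad\nabla_\theta\log F_\theta(x)=v_x/t+o(1),$$
uniformly as $\|\theta\|\to\infty$ in $\Lambda$.

Since $F_{su}(x)\to0$, we have $\langle u,v_x\rangle<0$. For small $\eta$ and large $s_0$, it follows that $\langle\nabla_\theta F_\theta(x),w\rangle\le0$ for all $\theta\in\Omega$ and $w\in\Lambda$. Integrating along the segment from $\theta$ to $\theta+w$ proves (14).

**Step 3: the preconditioner.** Set $M=\lambda(uu^\top+\xi I)$. Choose $\xi>0$ so small that $M(\mu-x)\in\operatorname{int}\Lambda$ for every $x\in W$, which is possible by (11). Choose $\lambda$ so large that $(\kappa'-\kappa)\lambda\delta a/t\ge2$. Whenever the chain stays in $W$ during update $n+1$,
$$\theta_{n+1}-\theta_n\in\Lambda,\qquad\langle u,\theta_{n+1}-\theta_n\rangle\ge\lambda\delta\gamma_{n+1}.\tag{15}$$

**Step 4: the escape probability.** Condition on a history up to time $m$ such that, for some numbers $s$ and $s'$,
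$$X_m=y,\qquad\theta_m\in\Omega,\qquad\langle u,\theta_m\rangle\ge s+\lambda\delta\Gamma_m,\qquad\max_{j\le m}r_j\le r_m+s'.\tag{16}$$
Let $\tau$ be the first $n\ge m$ such that the chain leaves $W$ during update $n+1$. On $\{\tau\ge n\}$, (15) shows that $\theta_n\in\Omega$, that $r_m\le\dots\le r_n$, and that
$$r_n\ge s+\lambda\delta\Gamma_n\ge s+\lambda\delta a\log(n+1).$$
By (12) and the assumed bound on $K_{n+1}$, on this event
$$K_{n+1}\frac{\pi_{\theta_n}(\partial W)}{\pi_{\theta_n}(y)}\le\epsilon_n:=\frac{Ce^{[\kappa s'-(\kappa'-\kappa)s]/t}}{(n+1)^2},$$
where $C$ does not depend on $m$, $s$, $s'$ or the initialization.

Let $a_n=\mathbb E[F_{\theta_n}(X_n)\mathbf 1\{\tau\ge n\}]$, so that $a_m=0$. Stop the chain of update $n+1$ when it hits $\partial W$ or after $K_{n+1}$ steps, and call the stopped state $Z$. By (13) and optional stopping,
$$\mathbb E\big[F_{\theta_n}(Z)\mathbf 1\{\tau\ge n\}\big]\le a_n+\epsilon_n .$$
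If $\tau=n$, then $F_{\theta_n}(Z)\ge1$. If $\tau>n$, then $Z=X_{n+1}\in W$, and (14) and (15) give $F_{\theta_n}(Z)\ge F_{\theta_{n+1}}(X_{n+1})$. Therefore $\mathbb P(\tau=n)+a_{n+1}\le a_n+\epsilon_n$. Summing over $n$ gives
$$\mathbb P(\tau<\infty)\le Ce^{[\kappa s'-(\kappa'-\kappa)s]/t}\sum_{n\ge m}(n+1)^{-2}.\tag{17}$$
On $\{\tau=\infty\}$, we have $r_n\to\infty$.

**Step 5: initialization.** For (a), take $m=0$, $X_0=y$, $\theta_0=su$ and $s'=0$. For large $s$, the right side of (17) is below $\varepsilon$.

For (b), consider the event that the chain follows a fixed shortest path from $X_0$ to $y$ and then stays at $y$ until update $m$ ends. By laziness, it has positive probability for each $m\ge|\mathcal Y|$. On this event, at most $|\mathcal Y|$ updates involve a state other than $y$. Hence
$$\theta_j=\Gamma_jM(\mu-y)+O(1)\qquad(j\le m),$$
uniformly in $j$ and $m$. Since $M(\mu-y)\in\operatorname{int}\Lambda$, condition (16) holds for all large $m$, with $s$ and $s'$ independent of $m$. For large $m$, the right side of (17) is below $1$. ∎

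### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Schedule (4) is $\kappa$-admissible and satisfies $K_{n+1}\le(1+a^\rho)e^{\kappa r_n/t}$. So Propositions 3 and 4 both apply. Proposition 1(a,d) translates their conditions into the stated conditions on $\kappa$. If $\theta_n$ converges, then $\gamma_{n+1}^\rho e^{\kappa r_n/t}\to0$, so $K_n=1$ eventually.

**Corollary 2.** For a constant schedule, Propositions 3 and 4 apply with $\kappa=0$. Part (a) then follows from Proposition 1(b).

For part (b), suppose first that all local maxima are global. Proposition 1(c) with $\alpha=1$ gives $\mathcal C_0=\mathcal C$, and Proposition 3 applies to every $\mu\in\operatorname{int}\mathcal C$.

Otherwise, let $y$ be a non-global local maximum of some $\theta$. Any $\mu\in\operatorname{int}\mathcal C$ close enough to a global maximizer has $\langle\theta,\mu-y\rangle>0$. Then $\mu-y$ is outside the cone of moves at $y$, so $\mu\notin\mathcal C_0$, and Proposition 4 applies. ∎
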